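# The Limit of Equilibrium Refinement in Multi-Agent Influence Diagrams: An Axiomatic Characterisation of Sequential Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-agent influence diagrams (MAIDs) support several refinements of the Nash equilibrium. We show that three axioms single out a strongest one. A solution should exist, should maximise expected utility when there is one agent, and should remain a solution when some agents are replaced by their policies and redundant nodes are removed. Sequential equilibrium satisfies these axioms, and under perfect recall every concept that satisfies them admits every sequential equilibrium outcome. This follows from a structure theorem: an outcome is sequential if and only if it is the only Nash outcome of a larger game whose additional agents, in every equilibrium, leave the original game exactly as it was. Finally, we show that a concept which satisfies the axioms and ignores zero-probability chance moves cannot eliminate any Nash outcome.

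## 1 Introduction

A multi-agent influence diagram (MAID) describes a game as a Bayesian network in which some of the conditional distributions are chosen by agents [14]. Much of its usefulness comes from one operation: once an agent's policy is known, that agent's decisions can be turned into chance nodes, leaving a smaller game. This operation drives the algorithms that solve MAIDs [9, 14]. Fixing a policy is also a basic intervention in causal games [10].

Hammond et al. [9] brought subgame perfect and trembling hand perfect equilibria to MAIDs, and game theory offers many further refinements. It is natural to ask how far refinement can go while respecting the operation above. If we fix an agent to the very policy that we predicted for it, then our prediction for the other agents should stand. This is the analogue, for policies, of Pearl's composition axiom [19]. In simultaneous-move games the requirement leaves no room for refinement at all [18]. We show that in dynamic games it leaves some, and we determine exactly how much.

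### 1.1 Contribution

We make three contributions. First, we characterise the sequential equilibrium outcomes of Kreps and Wilson [15] using only Nash equilibria and elementary operations on diagrams, with no beliefs or limits (Theorem 1). Second, we deduce that sequential equilibrium is the strongest solution concept satisfying *existence*, *rationality* and *modularity* (Theorem 2). In particular, trembling hand perfection violates modularity, and so does every way of selecting among perfect equilibria. Third, we show that the two less standard ingredients of modularity are needed. If zero-probability chance moves are discarded, no Nash outcome can be eliminated (Theorem 3). If a solution may distinguish a decision from a faithful copy of it, some sequential outcomes can be (Proposition 2).

### 1.2 Related Work

The closest work is that of Peleg and Tijs [21] and Norde et al. [18]. The latter prove that the Nash equilibrium is the only concept for finite normal form games that is non-empty, optimal in one-player games, and preserved when some players' strategies are fixed. They embed each equilibrium in a larger game with a unique equilibrium (see also [20]), and we borrow this overall plan. Peleg and Tijs indicate extensions of their own axioms, which include a converse consistency condition, to extensive games. Brandl and Brandt [4] give different axioms that also exclude every refinement in normal form. To our knowledge, sequential equilibrium has not been derived from axioms of this kind.

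Existing foundations for sequential equilibrium place conditions directly on relative probabilities or on belief revision [3, 13]. Govindan and Wilson [8] axiomatise stability in generic games, taking a refinement (quasi-perfection) as one of their axioms. Another line of work limits refinement by requiring robustness to *nearby* games [7, 24]. We assume no continuity, so our larger game has to reproduce the original exactly.

Several of our tools are known. The proof of Theorem 3 uses the idea of Fudenberg, Kreps and Levine [7] that a surprise can be blamed on a small doubt about payoffs. Copying probabilities with matching pennies is standard in complexity theory [6], and polynomial descriptions of trembles go back to [1, 15]. Trembles by nature appear in [17]. The new ingredient is a feedback construction in which the trembles are supplied by other agents, who switch them off in every Nash equilibrium.

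## 2 Background

We use the following example throughout.

**Example 1 (Outage).** *Two providers each decide whether to skip a safety check, $D^1,D^2\in\{0,1\}$. An outage $X=D^1\vee D^2$ occurs if either does. A regulator sees only $X$ and decides whether to order a shutdown, $D^3\in\{0,1\}$. A shutdown harms provider 1 and is worthwhile only if provider 2 is at fault. The utilities are $U^1=D^1-2D^3$, $U^2=-D^2$ and $U^3=D^3(3D^2-2)$.*

We write $\mathrm{Pa}_V$ for the parents of a node $V$, $\mathrm{Anc}_V$ for its strict ancestors, and $\mathrm{Fa}_V=\mathrm{Pa}_V\cup\{V\}$. The indicator of an event $E$ is $\mathbf 1[E]$.

### 2.1 Multi-Agent Influence Models

**Definition 1** ([9, 14]). A **MAID** is a finite directed acyclic graph whose nodes are partitioned into chance nodes $\mathbf X$, decision nodes $\mathbf D$ and childless utility nodes $\mathbf U$. Each decision and utility node belongs to an agent. A **multi-agent influence model (MAIM)** adds a finite domain for each node of $\mathbf W=\mathbf X\cup\mathbf D$, a conditional probability distribution (CPD) for each chance node, and a real function of its parents for each utility node. An agent's utility is the sum of its utility nodes.

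When a decision becomes a chance node, its unused actions have probability zero but remain conceivable. We record this as follows.

**Definition 2.** Each $V\in\mathbf W$ has, for each instantiation $c$ of its parents, a non-empty **menu** $\Lambda_V(c)\subseteq\mathrm{dom}(V)$, and CPDs are supported on menus. An instantiation of a set of nodes closed under ancestors is **possible** if every value lies in its menu. A **context** of $V$ is an instantiation of $\mathrm{Pa}_V$ that extends to a possible instantiation of $\mathrm{Anc}_V$.

We ignore whatever a model or policy specifies at parent instantiations that are not contexts. A MAIM is **ordinary** if each decision menu is the whole domain and each chance menu is the support of the CPD. Every MAIM in the sense of [9] can be read as an ordinary one.

### 2.2 Policies

A **mechanism** for $V\in\mathbf W$ assigns a distribution on $\Lambda_V(c)$ to each context $c$. A family $\nu$ of mechanisms, one for each node of $\mathbf W$, induces a joint distribution $\Pr^\nu$. The family is **positive** if every item of every menu has positive probability.

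A **policy profile** $\pi$ consists of a mechanism $\pi_D$ for each decision. Together with the CPDs it forms a family, which we also denote by $\pi$. We call $\Pr^\pi$ its **outcome**. The profile is a **Nash equilibrium (NE)** if no agent can increase its expected utility by changing the mechanisms of its own decisions. In an ordinary MAIM, a **trembling hand perfect equilibrium (THPE)** is a limit of NEs of games in which every action has a positive minimum probability, as these minima tend to zero [9, 22].

### 2.3 Relevance and Recall

**Definition 3** ([9, 14, 16]). A node $V$ is **r-reachable** from a decision $D$ if a new parent of $V$ is d-connected, given $\mathrm{Fa}_D$, to a utility node that descends from $D$ and has the same owner. A MAIM has **sufficient recall** if r-reachability is acyclic on each agent's decisions. It has **perfect recall** if each agent's decisions can be listed so that $\mathrm{Fa}_{D_j}\subseteq\mathrm{Pa}_{D_k}$ whenever $j<k$.

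Perfect recall implies sufficient recall [10]. A **subgame** [9] is obtained by fixing values for all nodes outside a set $\mathbf V'$. This set must contain every directed path between its members and every node that is r-reachable from one of its decisions. The subgame is **feasible** if the fixed values have positive probability under some profile.

## 3 Modular Solution Concepts

We first express sequential equilibrium in the language of MAIMs. We then say what it means for one model to reduce to another, and state our characterisations. Full proofs are in Appendix B.

### 3.1 Sequential Equilibria

Let $D$ be a decision and $a$ a possible instantiation of $\mathrm{Anc}_D$. We write $q_D^\nu(a,d)$ for the expected utility of $D$'s owner when $\mathrm{Anc}_D$ is set to $a$, $D$ is set to $d$, and all other nodes follow $\nu$. A **belief** at a context $c$ of $D$ is a distribution $\mu_D(\cdot\mid c)$ on the possible $a$ that agree with $c$. We say that $\pi_D(\cdot\mid c)$ is **optimal** under this belief if it is supported on the maximisers, over $d\in\Lambda_D(c)$, of

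$$Q_D(c,d)=\sum_a\mu_D(a\mid c)\,q_D^\pi(a,d).$$

**Definition 4.** A profile $\pi$ is **credible** if each $\pi_D(\cdot\mid c)$ is optimal under some belief. It is a **sequential equilibrium (SE)** if there are positive families $\nu^k\to\pi$ such that all the limits $\mu_D(a\mid c)=\lim_k\Pr^{\nu^k}(a\mid c)$ exist and each $\pi_D(\cdot\mid c)$ is optimal under $\mu_D(\cdot\mid c)$.

Credibility is a weak requirement, since the beliefs used at different contexts need not be related in any way.

Suppose that recall is perfect and chance menus are supports. Then perturbing the CPDs has no effect on limiting beliefs. By the one-shot deviation principle [11], Definition 4 gives exactly the Kreps–Wilson sequential equilibria of the game tree. The following facts adapt standard ones to MAIMs.

**Proposition 1.** *Every MAIM has an SE. Under sufficient recall, every SE is a credible NE and induces an NE in every feasible subgame. In an ordinary MAIM, every THPE is an SE.*

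Example 1 has an SE in which neither provider skips the check and $D^3=X$. After an outage, the regulator blames provider 2. If provider 2 is replaced by a chance node equal to $0$, this remains an SE as long as the value $1$ stays on its menu. Otherwise the regulator's threat is no longer credible.

### 3.2 Reductions

To **freeze** an agent at a policy is to turn its decisions into chance nodes with those mechanisms and the same menus, and to delete its utility nodes. Freezing can leave redundant nodes, which we remove by three **simplifications**.

- **(S1)** Delete a childless chance node, or a utility node that is identically zero.
- **(S2)** Sum out a parentless chance node $Y$, provided that all its children are utility nodes or that its only child is a chance node. The children's functions or CPD are averaged over $Y$. A chance child's menu becomes the union of its menus over the possible values of $Y$.
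- **(S3)** Bypass a relay. A chance node $H$ is a **relay** of a decision $D$ if it is the only child of $D$, has parents $\mathrm{Fa}_D$, and at every context $(c,d)$ has menu $\Lambda_D(c)$ and equals $d$ with probability one. Bypassing deletes $D$ and makes $H$ a decision with the owner, parents and policy of $D$.

The first two are special cases of the usual operations on influence diagrams [23]. The third identifies an action with its faithful execution. None of them changes any agent's available policies or expected utility under any profile.

**Definition 5.** A pair $(\mathcal M',\sigma)$ of a MAIM and a profile **reduces** to $(\mathcal M,\pi)$ if freezing some agents at $\sigma$ and then applying simplifications gives $\mathcal M$, with $\pi$ the remaining part of $\sigma$.

**Lemma 1.** *If $(\mathcal M',\sigma)$ reduces to $(\mathcal M,\pi)$ and $\sigma$ is an SE, then $\pi$ is an SE.*

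### 3.3 Characterisations

Our main technical result is a strong converse to Lemma 1.

**Theorem 1.** *Let $\mathcal M$ have perfect recall and let $\pi$ be a policy profile.*

*(a) $\Pr^\pi$ is the outcome of an SE if and only if there is a MAIM $\mathcal M'$ with sufficient recall such that, for every NE $\sigma$ of $\mathcal M'$, the pair $(\mathcal M',\sigma)$ reduces to some $(\mathcal M,\pi')$ with $\Pr^{\pi'}=\Pr^\pi$.*

*(b) $\pi$ is an SE if and only if there is a MAIM $\mathcal M'$ with sufficient recall such that, for every credible NE $\sigma$ of $\mathcal M'$, the pair $(\mathcal M',\sigma)$ reduces to $(\mathcal M,\pi)$.*

Large payments could force any behaviour. The difficulty is that the additional agents must pay nothing and disturb nothing in *every* equilibrium, while still destroying all competing outcomes of $\mathcal M$, including those of strict equilibria.

In our construction (Appendix A), one probability $t$ controls both the size of the trembles in $\mathcal M$ and the size of some payments. A team of monitors keeps every policy within $O(t)$ of $\pi$. If $t>0$, the trembles reach every context and produce beliefs within $O(t)$ of those that support $\pi$. Payments of a large multiple of $t$ then force $\pi$ *exactly*. The monitors have nothing to report, and so an auditor drives $t$ to zero. Hence $t=0$ in every equilibrium.

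A **solution concept** $\mathcal S$ assigns a set of profiles $\mathcal S(\mathcal M)$ to each MAIM with sufficient recall. We consider the following axioms on this class.

- **Existence.** $\mathcal S(\mathcal M)\neq\varnothing$.
- **Rationality.** If $\mathcal M$ has one agent, every member of $\mathcal S(\mathcal M)$ maximises its expected utility.
- **Modularity.** If $\sigma\in\mathcal S(\mathcal M')$ and $(\mathcal M',\sigma)$ reduces to $(\mathcal M,\pi)$, then $\pi\in\mathcal S(\mathcal M)$.
- **Credibility.** If $\mathcal M$ has one agent, every member of $\mathcal S(\mathcal M)$ is credible.

The Nash equilibrium satisfies the first three, so these demand no rationality off the path of play.

**Theorem 2.** *Sequential equilibrium satisfies all four axioms. Conversely, let $\mathcal S$ satisfy existence, rationality and modularity, and let $\mathcal M$ have perfect recall. Then every SE outcome of $\mathcal M$ is the outcome of a member of $\mathcal S(\mathcal M)$. If $\mathcal S$ also satisfies credibility, then $\mathcal S(\mathcal M)$ contains every SE.*

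Under perfect recall, then, the sequential outcomes are exactly those that no concept satisfying the first three axioms can reject. Kreps and Wilson require that beliefs be shared by all agents and be generated by independent mistakes. Neither requirement appears among the axioms.

**Corollary 1.** *No concept satisfying existence, rationality and modularity selects, in ordinary MAIMs, only THPEs, only weakly undominated policies, or only outcomes that pass the intuitive criterion in signalling games.*

Both theorems extend to all $\mathcal M$ with sufficient recall if we allow one more simplification: merging agents that have identical utility nodes, keeping one copy of those nodes. Merging preserves every $Q_D$, and hence Lemma 1. We can then apply Theorem 1 to the model in which each decision has its own agent, which has perfect recall and the same SEs.

## 4 Menus and Relays

We now examine the two ingredients of modularity that have no counterpart in normal form.

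The transformation from MAIMs to extensive form games in [9] deletes chance moves of probability zero. Call the result, with single-move chance nodes contracted, a **pruned tree** of the MAIM. A concept is **tree-based** if its solutions induce the same set of distributions on the leaves in any two MAIMs with perfect recall that share a pruned tree.

**Theorem 3.** *Let $\mathcal S$ be tree-based and satisfy existence, rationality and modularity. In every MAIM with perfect recall, the outcomes of $\mathcal S$ are exactly the NE outcomes.*

A modular refinement must therefore use information that the MAIM contains and the pruned tree does not. A tree-based one cannot even reject an outcome that rests on a non-credible threat.

Relays play a different role. They prevent a concept from tying the likelihood of a mistake to the incentives of the agent who makes it, since the mistake could always have occurred in execution.

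**Proposition 2.** *If (S3) is omitted from Definition 5, then some concept satisfies all four axioms and rejects an SE outcome of Example 1.*

## 5 Discussion and Conclusions

We have identified the point at which equilibrium refinement comes into conflict with the modular use of MAIDs. Sequential equilibrium removes non-credible threats and survives freezing and simplification. Any concept that rejects a sequential outcome gives up one of our three basic axioms. For causal games [10], this means that the range of a query over SE outcomes is the narrowest range that a concept satisfying these axioms can report.

Two questions remain open. Our construction uses a number of agents that grows with the game, and we do not know whether a bounded number of additional agents suffices. Proposition 2 also shows that further modular refinements exist when (S3) is dropped. It would be interesting to know whether the outcomes common to all of them are described by some form of strategic stability [8].

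## A The Larger Game

Fix a MAIM $\mathcal M$ with perfect recall and an SE $\pi$, with beliefs $\mu_D$ and values $Q_D$ as in Definition 4. Throughout this appendix, parents, contexts and menus of nodes in $\mathbf W$ refer to $\mathcal M$.

### A.1 Trembles

**Lemma 2.** *There are families $\tau(z)$, for $z\in[0,1]$, whose entries are polynomials in $z$ and which satisfy:*

- *$\tau(0)=\pi$;*
- *$\tau_V(v\mid c;z)>(1-z)\,\pi_V(v\mid c)$ for all $V\in\mathbf W$, contexts $c$, $v\in\Lambda_V(c)$ and $z>0$;*
- *$\Pr^{\tau(z)}(a\mid c)\to\mu_D(a\mid c)$ as $z\to0$, for all $D$, $c$ and $a$.*

*Proof.* The pairs consisting of a positive family and its conditional probabilities $\Pr^\nu(a\mid c)$ form a semi-algebraic set, and $(\pi,\mu)$ lies in its closure. The curve selection lemma [2, Proposition 8.1.13] gives a real analytic curve that equals $(\pi,\mu)$ at $z=0$ and lies in this set for small $z>0$.

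Each mechanism entry is positive along the curve, so its Taylor series has a positive leading coefficient. Truncate all these series at a common degree beyond their leading terms. The entries of each distribution still sum to one, and they are positive for small $z>0$. Each $\Pr(a)$ is a product of entries and so keeps its leading term. The limits of $\Pr(a\mid c)$ depend only on these terms, and are therefore unchanged.

Finally, replace $z$ by $\delta z$ for a small $\delta>0$. All entries are then positive on $(0,1]$, and an entry with limit $p>0$ differs from $p$ by less than $zp$. ∎

We will separate each decision from its execution. An **input** of a chance node $X$ is a context $c$. An input of a decision $D$ is a pair $(c,d)$ of a context and an intended action $d\in\Lambda_D(c)$. Define

$$\kappa_X(x\mid c;z)=\tau_X(x\mid c;z),$$

$$\kappa_D(d'\mid c,d;z)=\tau_D(d'\mid c;z)+(1-z)\big(\mathbf 1[d'=d]-\pi_D(d'\mid c)\big).\tag{1}$$

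By Lemma 2, these are distributions on the menus and are positive for $z>0$. At $z=0$, $\kappa_X$ is the original CPD and $\kappa_D$ copies the intended action.

### A.2 Constants

Let $m$ be the largest domain size of a node in $\mathbf W$.

For each context $c$ of a decision, the polynomial $\Pr^{\tau(z)}(c)$ is positive on $(0,1]$. We can therefore choose $\epsilon>0$ and an integer $n\geq1$, at least the degree of every $\kappa_V$, such that

$$\Pr{}^{\tau(z)}(c)\geq2\epsilon z^{n-1}\quad\text{for all such }c\text{ and all }z\in(0,1].\tag{2}$$

There is also a constant $L$ such that, for all $z\in(0,1]$, all families $\nu$ with $\|\nu-\tau(z)\|_\infty\leq mz$, and all $D$, $c$ and $d\in\Lambda_D(c)$,

$$\Big|\sum_{a,d'}\Pr{}^{\tau(z)}(a\mid c)\,\kappa_D(d'\mid c,d;z)\,q_D^\nu(a,d')-Q_D(c,d)\Big|\leq Lz.\tag{3}$$

Indeed, the first factor is a rational function of $z$ with no pole on $[0,1]$, so it is within $O(z)$ of $\mu_D(a\mid c)$. The second is within $O(z)$ of $\mathbf 1[d'=d]$. The third is a polynomial in $\nu$, and $\|\nu-\pi\|_\infty=O(z)$, so it is within $O(z)$ of $q_D^\pi(a,d')$.

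Fix a topological order $\prec$ of $\mathcal M$. Working backwards through the decisions, choose numbers

$$B_D>m\Big(2L+\sum_{D'\succ D}B_{D'}\Big).\tag{4}$$

### A.3 Nodes and Utilities

The model $\mathcal M'$ keeps the agents, nodes, edges and utility functions of $\mathcal M$, with the following changes.

- Each $D\in\mathbf D$ receives a new parent $D^\circ$, its **intention**. This is a decision with the owner, parents and menus that $D$ had in $\mathcal M$.
- For each $V\in\mathbf W$ and each input $e$, with context $c$, the node $V$ receives a new parent $N_{V,e}$. This is a parentless decision with domain $\Lambda_V(c)$. The node $V$ becomes a chance node that equals $N_{V,e}$ when its input is $e$.
- There are parentless binary decisions $T,T_1,\dots,T_n$ and $A$. We call $A$ the **auditor**.
- Each $D\in\mathbf D$ has an **enforcer** $K_D$, a decision with the same parents and menus as $D^\circ$.
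- For each context $c$ of each $D\in\mathbf D$, there is a chance node $Z_{D,c}=\mathbf 1[\mathrm{Pa}_D=c\text{ or }A=1]$. For each $d\in\Lambda_D(c)$ there is a **monitor** $O_{D,c,d}$, a binary decision whose only parent is $Z_{D,c}$.

All chance nodes of $\mathcal M'$ are deterministic and have singleton menus. Decision menus not specified above are full. Every new decision other than an intention belongs to a new agent of its own.

We add the following utility nodes. The parents of each are the nodes that appear in its formula.

| Owner of | Additional utility |
|---|---|
| $D^\circ$ | $B_D\,T\,\mathbf 1[D^\circ=K_D]$, the **payment** for $D$ |
| $K_D$ | $\pi_D(K_D\mid\mathrm{Pa}_D)-\mathbf 1[D^\circ=K_D]$ |
| $O=O_{D,c,d}$ | $O\,\big(\mathbf 1[D^\circ=d]-\pi_D(d\mid c)-T\big)$ if $\mathrm{Pa}_D=c$, and $\epsilon\,O$ otherwise |
| $A$ | $A\,\big(\sum_{D,c,d}O_{D,c,d}-\tfrac12\big)$ |
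| $T$ | $T\,(A-T_1\cdots T_n)$ |

It remains to give utilities to the owners of the $T_j$ and the $N_{V,e}$. Each such decision $Y$ has a **target** $g_v$ for each of its values $v$.

- For $Y=T_j$, the targets are $g_1=T$ and $g_0=1-T$.
- For $Y=N_{V,e}$, the target $g_v$ is the polynomial $\kappa_V(v\mid e;z)$ with each power $z^l$ replaced by $T_1\cdots T_l$.

For each $Y$ we add one more agent, with a parentless decision $Y^*$ on the same domain. The owner of $Y$ receives $\mathbf 1[Y=Y^*]$, and the owner of $Y^*$ receives $g_{Y^*}-\mathbf 1[Y=Y^*]$.

## B Proofs

### B.1 Sequential Equilibria

*Proof of Proposition 1.* For small $\eta>0$, mix each CPD with weight $\eta$ of the uniform distribution on its menu. Treat each pair $(D,c)$ as a player who has the utility of $D$'s owner and must give probability at least $\eta$ to every action in $\Lambda_D(c)$. Payoffs are multilinear, so this game has an equilibrium [12].

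Let $\eta\to0$ along a sequence on which the equilibria and their conditional beliefs converge. An action that does not maximise the limiting $Q_D(c,\cdot)$ is eventually strictly suboptimal, and so has probability exactly $\eta$. The limit is therefore an SE. The same limiting argument, applied to the sequence that defines a THPE, proves the last claim. Every SE is credible by definition.

Now let $\pi$ be an SE with sequence $\nu^k$. We claim:

> $(*)$ If a family $\nu$ agrees with $\pi$ on every node that is r-reachable from $D$, then replacing $\nu_D$ by $\pi_D$ does not lower the expected utility of $D$'s owner.

Let $U_D$ be the sum of the owner's utility nodes that descend from $D$. The other utility nodes are unaffected by $D$. Fix a context $c$ with $\Pr^\nu(c)>0$. Let $\rho^k$ agree with $\nu^k$ on $D$ and on the nodes r-reachable from $D$, and with $\nu$ elsewhere.

Give each node on which $\rho^k$ and $\nu^k$ differ a new independent parent that selects between the two mechanisms. These parents are d-separated from the summands of $U_D$ given $\mathrm{Fa}_D$. Hence, for large $k$ and all $d\in\Lambda_D(c)$,

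$$\mathbb E^{\rho^k}[U_D\mid c,d]=\mathbb E^{\nu^k}[U_D\mid c,d].$$

The left side tends to the expectation of $U_D$ under $\nu$, given $c$, when $D$ is set to $d$. The right side tends to $Q_D(c,d)$ minus a term that does not depend on $d$. This proves $(*)$.

Under sufficient recall, an agent's decisions can be listed so that each comes after all of that agent's decisions that are r-reachable from it. Starting from any deviation by this agent, restore $\pi$ one decision at a time in this order. By $(*)$, no step lowers the agent's utility. So $\pi$ is an NE.

For a feasible subgame on $\mathbf V'$, consider the ancestors of $\mathbf V'$ that lie outside it. They form a set closed under ancestors, and none is r-reachable from a decision in $\mathbf V'$. Fix them at their given values and repeat the argument for the agent's decisions in $\mathbf V'$. All of the agent's utility nodes that descend from these decisions are r-reachable, and so lie in $\mathbf V'$. Thus $\pi$ induces an NE in the subgame. ∎

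*Proof of Lemma 1.* Let $\nu^k$ be a sequence witnessing the SE. Freezing leaves all mechanisms and menus unchanged, and only removes optimality conditions. A node removed by (S1), or by (S2) when its children are utility nodes, is not an ancestor of any decision. Its removal changes no belief and no value $q_D$.

In the remaining cases, a node $Y$ is merged with its only child $H$, a chance node whose other parents include all parents of $Y$. Give the merged node the mechanisms

$$\sum_y\nu^k_Y(y\mid c)\,\nu^k_H(h\mid c,y).$$

These are positive on the new menus and converge to the new mechanism. They preserve the joint distribution of the remaining variables, so the new limiting beliefs are marginals of the old ones.

For a decision $D\neq Y$, the set $\mathrm{Anc}_D$ contains both $Y$ and $H$ or neither. If it contains both, $q_D(a,d)$ does not depend on the value of $Y$ in $a$. In either case $Q_D$ is unchanged. If $Y$ is itself a decision, its values $Q_Y$ are unchanged because $H$ copies it with probability one. ∎

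### B.2 The Structure Theorem

**Lemma 3.** *The model $\mathcal M'$ of Appendix A has sufficient recall.*

*Proof.* No decision is r-reachable from itself, and each new agent has one decision. Let $D$ and $E$ be decisions of one original agent with $\mathrm{Fa}_D\subseteq\mathrm{Pa}_E$. It suffices to show that $D^\circ$ is not r-reachable from $E^\circ$.

The conditioning set $\mathrm{Fa}_{E^\circ}$ contains $D$ and $\mathrm{Pa}_D$. A path from a new parent of $D^\circ$ can leave $D^\circ$ in three ways.

- It goes to a node of $\mathrm{Pa}_D$. This is an observed non-collider, so the path is blocked.
- It goes to a utility node, where it must end or be blocked. The only such node belonging to this agent is the payment for $D$. Its parents $D^\circ$, $K_D$ and $T$ do not descend from $E^\circ$, so neither does the payment.
- It goes to $D$, which is observed and so must be a collider. The next node is then in $\mathrm{Pa}_D$, which blocks the path, or is some $N_{D,e}$, whose only other neighbours are utility nodes of new agents. ∎

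**Lemma 4.** *For every NE $\sigma$ of $\mathcal M'$, the pair $(\mathcal M',\sigma)$ reduces to some $(\mathcal M,\pi')$ with $\Pr^{\pi'}=\Pr^\pi$. If $\sigma$ is credible, then $\pi'=\pi$.*

*Proof.* Write $\pi'_D$ for the mechanism of $D^\circ$ under $\sigma$. Let $t=\Pr^\sigma(T=1)$ and $s=\Pr^\sigma(A=1)$. We use repeatedly that an NE is optimal, under the conditional belief, at every context of positive probability.

**Step 1: the parentless decisions.** Let $Y$ have targets whose expectations $(\mathbb E g_v)_v$ form a distribution. We claim that $Y$ has this distribution. Suppose not. The owner of $Y^*$ earns $\mathbb Eg_v-\Pr(Y=v)$ from the value $v$, and so uses only values for which this is positive. The owner of $Y$ uses only values that $Y^*$ uses. So $\Pr(Y=v)<\mathbb Eg_v$ on the whole support of $Y$, and summing over the support gives a contradiction.

It follows that the $T_j$ are independent with mean $t$, and then that $N_{V,e}$ has distribution $\kappa_V(\cdot\mid e;t)$.

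The owner of $T$ gains $s-t^n$ by choosing $1$ rather than $0$. If $s>t^n$ then $t=1$, and if $s<t^n$ then $t=0$. Both are impossible, so

$$s=t^n.\tag{5}$$

The intentions and the nodes $N_{V,e}$ each affect $\mathbf W$ through a single child. By (1), the variables $\mathbf W$ are therefore distributed according to the family

$$\nu_X=\tau_X(t),\qquad\nu_D=\tau_D(t)+(1-t)(\pi'_D-\pi_D).\tag{6}$$

**Step 2: the monitors.** Let $c$ be a context of $D$. If $c$ has positive probability, or if $\sigma$ is credible, we claim that

$$\pi'_D(d\mid c)-\pi_D(d\mid c)\leq t\quad\text{for all }d\in\Lambda_D(c).\tag{7}$$

In either case, $O=O_{D,c,d}$ is optimal under some belief when $Z_{D,c}=1$. Neither $D^\circ$ nor $T$ is an ancestor of $O$. Given any instantiation of its ancestors, the gain from choosing $O=1$ is thus $\pi'_D(d\mid c)-\pi_D(d\mid c)-t$ if $\mathrm{Pa}_D=c$, and $\epsilon$ otherwise.

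If (7) fails for $d$, this gain is positive under every belief, so $O=1$ whenever $Z_{D,c}=1$. Choosing $A=1$ then earns the auditor at least $\frac12$. Hence $s=1$, and $t=1$ by (5). But (7) cannot fail when $t=1$.

**Step 3: if $t>0$, then $\pi'=\pi$.** When $t>0$, the family $\nu$ is positive, so every context of $\mathcal M$ has positive probability and (7) holds everywhere. The differences in (7) sum to zero over $d$, so each has absolute value at most $mt$. By (6), $\|\nu-\tau(t)\|_\infty\leq mt$.

Suppose that $\pi'\neq\pi$. Let $D$ be the $\prec$-first decision with a context $c$ at which they differ. By (6), $\nu$ agrees with $\tau(t)$ on all ancestors of $D$, so their conditional distribution given $c$ is $\Pr^{\tau(t)}(\cdot\mid c)$. By (3), intending $d$ at $c$ gives the owner an expected *original* utility within $Lt$ of $Q_D(c,d)$.

At $c$, the enforcer earns $\pi_D(d\mid c)-\pi'_D(d\mid c)$ from choosing $d$, and so uses only actions for which this is positive. One such action $d^+$ is chosen by the enforcer with probability at least $1/m$. Since $\pi_D(d^+\mid c)>0$, this action maximises $Q_D(c,\cdot)$. There is also an action $d^-$ with $\pi'_D(d^-\mid c)>\pi_D(d^-\mid c)$, and the enforcer never chooses it.

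Compare intending $d^+$ with intending $d^-$, conditional on $c$. Note that $T$ has only utility nodes as children, and so is independent of all other chance and decision nodes.

- The expected original utility falls by at most $2Lt$.
- The expected payment for $D$ rises by at least $B_Dt/m$.
- The payments for decisions $D'\prec D$ are unaffected.
- The expected payment for each $D'\succ D$ lies in $[0,B_{D'}t]$ under either intention.

By (4), $d^+$ is strictly better than $d^-$. This contradicts $\pi'_D(d^-\mid c)>0$.

**Step 4: $t=0$.** Suppose that $t>0$. By Step 3 and (6), $\nu=\tau(t)$. A monitor $O_{D,c,d}$ that chooses $1$ rather than $0$ when $Z_{D,c}=1$ changes its expected utility by

$$-t\,\Pr{}^{\tau(t)}(c)+\epsilon\,\Pr{}^\sigma(\mathrm{Pa}_D\neq c,\ A=1)\ \leq\ -2\epsilon t^n+\epsilon s\ =\ -\epsilon t^n\ <\ 0,$$

using (2) and (5). So every monitor chooses $0$ on observing $1$. The auditor then earns $-\frac12$ from $A=1$, so $s=0$. This contradicts (5).

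**Step 5: the reduction.** Freeze all the new agents at $\sigma$. The only remaining children of $T$ are the payments. Since $t=0$, summing out $T$ by (S2) makes every payment identically zero, and we delete them by (S1). We can now delete the enforcers, the monitors, the $Z_{D,c}$, $A$, the $T_j$ and the $Y^*$ in turn, again by (S1).

Each $N_{V,e}$ now has the single child $V$, and we sum it out by (S2). This gives $V$ the CPD $\kappa_V(\cdot\mid\cdot\,;0)$ and its original menus. Each original chance node has thus recovered its CPD, and each $D\in\mathbf D$ is a relay of $D^\circ$. Bypassing the relays by (S3) gives $(\mathcal M,\pi')$.

With $t=0$, the inequalities (7) imply $\pi'_D(\cdot\mid c)=\pi_D(\cdot\mid c)$. If $\sigma$ is credible, this holds at every context. In general, it holds at every context of positive probability under $\nu=\pi'$. Then $\Pr^{\pi'}$ and $\Pr^\pi$ agree, factor by factor, on the support of $\Pr^{\pi'}$, and so they are equal. ∎

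*Proof of Theorem 1.* For both 'only if' claims, apply the construction to the relevant SE and use Lemmas 3 and 4. For the converses, Proposition 1 gives an SE $\sigma$ of $\mathcal M'$, which is a credible NE. By Lemma 1, the profile to which it reduces is an SE of $\mathcal M$. This profile has outcome $\Pr^\pi$ in case (a) and equals $\pi$ in case (b). ∎

### B.3 The Axioms

*Proof of Theorem 2.* Sequential equilibrium satisfies the axioms by Proposition 1 and Lemma 1.

Let $\mathcal S$ satisfy existence, rationality and modularity. Freezing all agents but one preserves sufficient recall. By modularity and rationality, every solution of every model is therefore an NE. If $\mathcal S$ satisfies credibility, the same argument shows that every solution is credible.

Given an SE $\pi$ of $\mathcal M$, construct $\mathcal M'$ as in Appendix A. By Lemma 3 and existence, there is some $\sigma\in\mathcal S(\mathcal M')$. By Lemma 4 and modularity, $\mathcal S(\mathcal M)$ contains a profile with outcome $\Pr^\pi$. Under credibility, this profile is $\pi$. ∎

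*Proof of Corollary 1.* Let two agents simultaneously choose $D^1,D^2\in\{0,1\}$, and let each receive $D^1D^2$. The profile $(0,0)$ is an SE. It is the only profile with its outcome, it uses weakly dominated policies, and it is not a THPE. In the beer–quiche game, the outcome in which both types choose quiche is sequential and fails the intuitive criterion [5]. Both games are ordinary MAIMs with perfect recall, so Theorem 2 applies. ∎

### B.4 Menus and Relays

*Proof of Theorem 3.* As above, every solution is an NE. Conversely, let $\pi$ be an NE of $\mathcal M$. We build a model $\mathcal M^+$ with perfect recall and the same pruned tree, in which the outcome of $\pi$ is sequential. Theorem 2 and the tree-based property then give the result.

*The model.* Give each decision $D$ an intention $D^\circ$ with the same owner and menus, which observes $\mathrm{Pa}_D$ and its owner's earlier intentions. Make $D$ a chance node with $D^\circ$ as an additional parent. Add a chance node $\Gamma$, with menu $\{0,1\}$ and $\Pr(\Gamma=0)=1$, as a parent of every node of $\mathcal M$.

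- If $\Gamma=0$, each $D$ equals $D^\circ$, with a singleton menu, and the original chance and utility nodes behave as in $\mathcal M$.
- If $\Gamma=1$, each $V\in\mathbf W$ is uniform on its original menu, and all utilities are zero.

This model has perfect recall and shares a pruned tree with $\mathcal M$.

*The profile.* By backward induction, each agent $i$ has a policy $\beta^i$ in $\mathcal M$ that is optimal against $\pi^{-i}$ from every context that $i$ can reach against $\pi^{-i}$. Call a context of an intention *loyal* if every earlier intention recorded in it has positive probability under $\pi$ at its own recorded context. Let $\pi^+$ follow $\pi$ at loyal contexts and $\beta^i$ at the others. An agent following $\pi^+$ meets only loyal contexts, whatever the others do. In particular, $\pi^+$ induces the same distribution on the leaves as $\pi$.

*The beliefs.* Give $\Gamma=1$ probability $\eta$, and mix every other mechanism with weight $\eta^2$ of the uniform distribution on its menu. Let $\eta\to0$ along a sequence on which beliefs converge. By perfect recall, an agent's own mechanisms cancel from its beliefs. After this cancellation, each context has weight of order $\eta$ jointly with $\Gamma=1$. Jointly with $\Gamma=0$, its weight is either $O(\eta^2)$ or bounded away from zero.

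In the first case, the limiting belief is that $\Gamma=1$, and every action is optimal.

In the second case, the context is one that the agent can reach in $\mathcal M$ against $\pi^{-i}$. The limiting belief is the conditional one, with $\Gamma=0$ and the others following $\pi^{-i}$. If the context is not loyal, the agent continues with $\beta^i$, which is optimal. If it is loyal, it has positive probability under $\pi$. Since $\pi^i$ is a best response and recall is perfect, no continuation from this context does better than $\pi^i$. Thus $\pi^+$ is an SE. ∎

*Proof of Proposition 2.* Let $\mathcal S(\mathcal M)$ consist of the SEs that have a witnessing sequence $\nu^k$ and positive numbers $\eta_k\to0$ with the following property. For every decision $D$, context $c$ and $d\in\Lambda_D(c)$, we have $\nu^k_D(d\mid c)\geq\eta_k$, with equality whenever $d$ does not maximise $Q_D(c,\cdot)$.

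The SE constructed in the proof of Proposition 1 has this property, so existence holds. Rationality and credibility hold because every solution is an SE. Freezing only removes conditions. By the proof of Lemma 1, (S1) and (S2) preserve the mechanisms $\nu^k_D$ and the values $Q_D$ of all decisions. So modularity without (S3) holds.

Suppose that a solution of Example 1 has the SE outcome $D^1=D^2=D^3=0$. Skipping the check is strictly suboptimal for provider 2, so

$$\nu^k(D^2=1)=\eta_k\leq\nu^k(D^1=1)\to0.$$

After an outage, the regulator's limiting belief in $D^2=1$ is therefore at most $\frac12<\frac23$, and it orders no shutdown. Provider 1 then gains by skipping the check, a contradiction. ∎
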